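\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\MPL}{\mathrm{MPL}}
\newcommand{\CW}{\mathrm{CW}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\Eff}{\mathrm{Eff}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\db}{\,\frac{d\beta}{\beta}}

\title[Worst-Case Efficiency of Pseudolikelihood]{Worst-Case Efficiency of Pseudolikelihood in Tensor Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the tensor Curie--Weiss model, maximum pseudolikelihood is as Bahadur efficient as maximum likelihood over most of the low temperature phase. We ask how much efficiency can be guaranteed on an arbitrary network. Pointwise, there is no guarantee: for every order $p\ge2$, we construct dense stochastic block models whose efficiency is arbitrarily small over an arbitrarily long range of nulls above the threshold. On average over the temperature, there is one. Fix the ratio $r>1$ of the alternative to the null, and integrate both Bahadur slopes against $d\beta/\beta$. Over dense ferromagnetic models of order $p$, the smallest ratio of the two integrals is of exact order
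$$4^{-p}\min\Big\{p,\ \frac{1}{p(\log r-1+1/r)}\Big\},$$
uniformly in $p$ and $r$. As $r\downarrow1$ we obtain an explicit lower bound, which exceeds $0.354$ for $p=2$ and is asymptotically sharp as $p\to\infty$. A weaker bound, depending only on $p$ and $r$, holds for the corresponding Chernoff exponents in every finite ferromagnet. It fails if a single coefficient may be negative.
\end{abstract}

\maketitle

\section{Introduction}

Binary observations on the nodes of a network are rarely independent, and the Ising model is the standard exponential family for describing their dependence. Its tensor version lets the nodes interact in groups of size up to $p\ge2$:
\begin{equation}\label{model}
\p_\beta(x)=\frac{e^{\beta H(x)}}{2^nZ_n(\beta)},\qquad H(x)=\sum_{e\subseteq[n],\,1\le|e|\le p}J_e\prod_{i\in e}x_i,\qquad x\in\{-1,1\}^n.
\end{equation}
The couplings $J_e$ are known and $\beta>0$ is unknown. The model is a \emph{ferromagnet} if all $J_e\ge0$.

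The maximum likelihood (ML) estimator requires the normalizing constant $Z_n$. Besag's maximum pseudolikelihood (MPL) estimator \cite{besag} avoids it by maximizing $\prod_i\p_b(X_i\mid (X_j)_{j\ne i})$ over $b\in[-\infty,\infty]$, with ties broken in any fixed way. The logarithm of this product is concave in $b$, with derivative
$$S_b(x)=\sum_{i=1}^n m_i(x)\big(x_i-\tanh(b\,m_i(x))\big),\qquad m_i(x)=\sum_{e\ni i}J_e\prod_{j\in e\setminus\{i\}}x_j.$$
The following is known about the statistical cost of this substitution.
\begin{enumerate}
\item The MPL estimator is $\sqrt n$-consistent at low temperature under general conditions \cite{chspin,BM,MSB}.
\item On dense regular graphs with a spectral gap, it has the same limiting variance as the ML estimator at low temperature \cite{XM}. Deb \cite{deb} obtains the efficient variance on approximately regular graphs, and central limit theorems for irregular and tensor models. Efficient estimation on inhomogeneous random graphs at high temperature is treated in \cite{MBCB}.
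\item With independent replicates, its performance can be controlled by the approximate tensorization constant of the model \cite{KHR}. This constant can be exponentially large in $n$ at low temperature.
\end{enumerate}

A finer comparison comes from testing $\beta=\beta_0$ against $\beta>\beta_0$. An estimator $\hat\beta$ gives the P-value $\Pi_n=\p_{\beta_0}\{x:\hat\beta(x)\ge\hat\beta(X)\}$. Its \emph{Bahadur slope} at an alternative $\beta$ is the limit in $\p_\beta$-probability of $-\frac2n\log\Pi_n$. The sample size needed to reach a small significance level is inversely proportional to the slope, so the ratio of two slopes measures relative efficiency \cite{bahadur}.

The closest work to ours is that of Mukherjee, Son, Ghosh and Mukherjee \cite{MSGM}. They computed both slopes in the $p$-tensor Curie--Weiss model, for nulls above the estimation threshold $\beta^*(p)$. The slopes agree if $p=2$ or $\beta_0\ge\log2$. For each null in the remaining short window, their ratio stays bounded away from zero. The authors liken this to the theorem of Hodges and Lehmann \cite{HL} that the Wilcoxon test has efficiency at least $0.864$ relative to the $t$-test. They state the same conclusions for Erd\H{o}s--R\'enyi hypergraphs, and conjecture similar results for dense deterministic and stochastic block model hypergraphs.

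The constant $0.864$ is an infimum over all error distributions. The analogous quantity here is an infimum over all networks, and it is the subject of this paper. We are not aware of an earlier efficiency bound for the MPL estimator that is uniform over ferromagnets and covers the low temperature phase.

Section \ref{sec:dense} states the results for dense hypergraphs, and Section \ref{sec:general} those for arbitrary ferromagnets. Section \ref{sec:num} evaluates the constants. The main proofs are in Section \ref{sec:proofs}, open questions in Section \ref{sec:disc}, and technical lemmas in the appendices.

\subsection{Our Contributions}
Write $r=\beta/\beta_0$.
\begin{enumerate}
\item There is no pointwise Hodges--Lehmann bound. On a dense stochastic block model, the efficiency can be below $\varepsilon$ for all nulls between the threshold and $1/\varepsilon$ times the threshold, with $1+\varepsilon\le r\le1/\varepsilon$ (Theorem \ref{thm:block}). The conjecture of \cite{MSGM}, read as asserting full efficiency outside a short window, is therefore false for every $p$.
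\item On dense models there is an explicit bound for the efficiency averaged over the null (Theorem \ref{thm:lower}).
\item This bound is optimal up to an absolute constant for all $p$ and $r$. The ratio of the upper and lower bounds tends to $1$ when $r\downarrow1$ and then $p\to\infty$ (Theorem \ref{thm:upper} and Corollary \ref{cor}). Although the Curie--Weiss window of inefficiency shrinks as $p$ grows, the guaranteed efficiency decays exponentially.
\item An averaged bound holds for every finite ferromagnet, with no assumption on degrees, weights or mixing (Theorem \ref{thm:general}). The sign condition cannot be dropped (Proposition \ref{prop:signed}).
\end{enumerate}
The averaged bounds give no guarantee at a prescribed null. We do not claim that our constants are optimal for a fixed $p$, or that Theorem \ref{thm:general} has the right exponent.

\section{Theoretical Results for Dense Hypergraph Ising Models}\label{sec:dense}

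Let $\cF$ be the set of measurable $f:[0,1]\to[-1,1]$. For a symmetric measurable $W:[0,1]^p\to[0,1]$, define
$$m_f(u)=p\int W(u,u_2,\dots,u_p)\prod_{j=2}^pf(u_j)\,du_j,\qquad \cH(f)=\frac1p\int f\,m_f.$$
The \emph{degree function} $d$ is $m_f$ for $f\equiv1$. We call $W$ a \emph{kernel} if $d>0$ almost everywhere. For $x\in\{-1,1\}^n$, put $f_x(u)=x_{\lceil nu\rceil}$.

A \emph{dense model} of order $p$ with kernel $W$ is a sequence of ferromagnets \eqref{model}, with $J_e=0$ unless $|e|=p$, such that
\begin{equation}\label{conv}
\max_{x\in\{-1,1\}^n}\int_0^1\big|m_{\lceil nu\rceil}(x)-m_{f_x}(u)\big|\,du\longrightarrow0.
\end{equation}
This is a form of convergence in cut norm. It holds almost surely when the hyperedges are drawn independently with probabilities given by $W$, and each receives the weight $p!\,n^{1-p}$ (Appendix \ref{app:tech}). Stochastic block models are the case where $W$ is a step function.

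Let $I(t)=\frac12\{(1+t)\log(1+t)+(1-t)\log(1-t)\}$. The free energy and the threshold are
$$\Phi(\beta)=\max_{f\in\cF}\Big\{\beta\cH(f)-\int I(f)\Big\},\qquad \beta^*(W)=\sup\{\beta:\Phi(\beta)=0\}.$$
Since $\cH(f)\le\int f^2\le2\int I(f)$ and $\cH(1)>0$, we have $\frac12\le\beta^*(W)<\infty$. We call $\beta$ \emph{smooth} if $\Phi$ is differentiable at $\beta$. By convexity, this excludes at most countably many points.

Let $\beta>\beta_0>\beta^*(W)$, with $\beta$ smooth. The slope $c_\ML(\beta_0,\beta)$ then exists and is positive (Lemma \ref{lem:slopes}). For the MPL estimator, let $\underline c_\MPL$ and $\overline c_\MPL$ be the lower and upper limits in probability of $-\frac2n\log\Pi_n$. Put
$$\underline\eff=\underline c_\MPL/c_\ML,\qquad\overline\eff=\overline c_\MPL/c_\ML.$$
We bound $\underline\eff$ from below and $\overline\eff$ from above, so the existence of the MPL slope is never needed.

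\subsection{Pointwise Efficiency}

\begin{theorem}\label{thm:block}
Let $p\ge2$ and $0<\varepsilon<\frac12$. There is a strictly positive kernel $W$ with finitely many blocks such that every dense model with kernel $W$ satisfies
$$\overline\eff(\beta_0,\beta)\le\varepsilon$$
for all $\beta_0\in(\beta^*(W),\beta^*(W)/\varepsilon]$ and all smooth $\beta$ with $1+\varepsilon\le\beta/\beta_0\le1/\varepsilon$.
\end{theorem}

Theorem \ref{thm:block} is proved in Section \ref{pf:block}.

\subsection{Average Efficiency}

Rescaling $H$ rescales $\beta$. A comparison across networks should therefore fix the ratio $r$ and use the scale invariant measure $d\beta/\beta$. Define
$$\Eff(r)=\int_{\beta^*(W)}^\infty\underline c_\MPL(\beta,r\beta)\db\ \bigg/\int_{\beta^*(W)}^\infty c_\ML(\beta,r\beta)\db.$$
This is the mean of $\underline\eff(\beta,r\beta)$ when each null is weighted by the slope of the most powerful test. For $t\ge1$ and $r>1$, put
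$$\kappa(t)=1-\frac{I\big(\sqrt{1-4^{1-t}}\big)}{\log2},\qquad\psi(r)=\log r-1+\frac1r.$$

\begin{theorem}\label{thm:lower}
Every dense model of order $p\ge2$ satisfies
$$\Eff(r)\ge\begin{cases}\dfrac{\kappa(pr^2)}{1+p(r-1)/2}&\text{if }1<r\le1+1/p,\\[3mm]\dfrac{\kappa(p+3)}{3(p+1)^2\,\psi(r)}&\text{if }r>1+1/p.\end{cases}$$
In particular, $\liminf_{r\downarrow1}\Eff(r)\ge\kappa(p)$, and $\kappa(2)>0.354$.
\end{theorem}

Theorem \ref{thm:lower} is proved in Section \ref{pf:lower}. The matching example is built from the Curie--Weiss kernel $W\equiv1$, whose threshold we write as $b^*=\beta^*(p)$. For $b>b^*$, the function $bt^p-I(t)$ has a unique positive maximizer $\xi(b)$. The map $\xi$ is continuous and strictly increasing, with limit $1$ \cite[Appendix B]{MSGM}. Put
$$\bar\kappa_p=1-\frac{I(\xi(b^*+))}{\log2}.$$

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_1$ with the following property. For $p\ge2$ and $0<\varepsilon<\frac12$, there is a kernel $W$ with countably many blocks such that every dense model with kernel $W$ satisfies
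$$\overline\eff(\beta_0,r\beta_0)\le\min\Big\{\bar\kappa_p,\ \frac{c_14^{-p}}{p\,\psi(r)}\Big\}+\varepsilon$$
for every $\beta_0>\beta^*(W)$ and every $r\in[1+\varepsilon,1/\varepsilon]$ such that $r\beta_0$ is smooth.
\end{theorem}

\begin{corollary}\label{cor}
Let $e_p(r)$ be the infimum of $\Eff(r)$ over all dense models of order $p$. Up to absolute constant factors,
$$e_p(r)\asymp4^{-p}\min\Big\{p,\ \frac1{p\,\psi(r)}\Big\}\qquad(p\ge2,\ r>1).$$
Moreover,
$$\kappa(p)\le\liminf_{r\downarrow1}e_p(r)\le\limsup_{r\downarrow1}e_p(r)\le\bar\kappa_p,$$
and both $\kappa(p)$ and $\bar\kappa_p$ equal $(2+o(1))\,p\,4^{-p}$ as $p\to\infty$.
\end{corollary}

Both results are proved in Section \ref{pf:upper}. Theorem \ref{thm:upper} holds at all nulls at once, and an average is at most an essential supremum. Hence the corollary remains true if $\Eff(r)$ is replaced by the essential supremum of $\underline\eff(\beta_0,r\beta_0)$ over $\beta_0>\beta^*(W)$. It thus also describes the efficiency at the best temperature of the worst network, which involves no choice of weights.

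\section{Theoretical Results for General Ferromagnets}\label{sec:general}

We now fix a single model \eqref{model} with $H$ nonconstant. For $\beta>\beta_0>0$, define
$$K_n(\beta_0,\beta)=\mathrm{KL}(\p_\beta\,\|\,\p_{\beta_0}),\qquad C_n(\beta_0,\beta)=-\inf_{\lambda\ge0}\log\e_{\beta_0}e^{\lambda S_\beta(X)}.$$
For one observation, Chernoff's bound gives $\p_{\beta_0}(\hat\beta_\MPL\ge\beta)\le e^{-C_n}$. For independent replicates of a ferromagnet, Cram\'er's theorem identifies $2K_n$ and $2C_n$ as the Bahadur slopes, per replicate, of the ML and MPL estimators. Since $\e_\beta S_\beta=0$, the Gibbs variational inequality gives $0\le C_n\le K_n$. Put
$$\Eff_n(r)=\int_0^\infty C_n(\beta,r\beta)\db\ \bigg/\int_0^\infty K_n(\beta,r\beta)\db.$$

\begin{theorem}\label{thm:general}
There is an absolute constant $c_2>0$ such that the following hold for every ferromagnet \eqref{model} with $H$ nonconstant.
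\begin{enumerate}
\item For all $r>1$, we have $\Eff_n(r)\ge c_2\,e^{-5p}/(1+\log r)$.
\item If $p=2$, then $\liminf_{r\downarrow1}\Eff_n(r)\ge1/20$.
\end{enumerate}
\end{theorem}

The theorem covers lattices, sparse graphs and graphs with hubs, and the integrals run through any phase transitions. It is proved in Section \ref{pf:general}. Apart from an additive constant, the next Hamiltonian has just one negative coefficient, that of $x_0$.

\begin{proposition}\label{prop:signed}
For $n\ge2$, let $H(x)=n(1+x_0)\sum_{i=1}^n(x_i-1)+nx_0$ on $n+1$ spins. For every $r>1$,
$$\Eff_{n+1}(r)\le\frac{4r+\log n}{(n+1)\,\psi(r)\log2}.$$
\end{proposition}

\subsection{Sketch of Proofs of the Main Results}

The likelihood gains information wherever the model loses entropy. The pseudolikelihood gains it from sites whose field $\beta m_i$ is of order one. A large block that is disordered at the null and ordered at the alternative helps the first and not the second. This gives Theorems \ref{thm:block} and \ref{thm:upper}.

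In a ferromagnet, the field at site $i$ is at most its ground state value $\beta d_i$, where $d_i=\sum_{e\ni i}J_e$. As $\beta$ grows, a site can avoid being informative only if its field lags behind $\beta d_i$. The total lag is at most $p$ times the energy deficit $\beta(\max H-H)$. The mean deficit, integrated against $d\beta/\beta$, is at most $n\log2$. So there is a budget of $p\log2$ per site, and optimizing its use produces $\kappa(p)$.

The integral identity is classical thermodynamics, and our use of it is in the spirit of the area theorem of coding theory \cite{area}. The optimization is a form of the bathtub principle \cite{LL}. To turn informative sites into tail exponents, we use a decoupling inequality for dense models (Lemma \ref{lem:decouple}) and Chatterjee's exchangeable pair argument \cite{chstein} in general.

\section{Numerical Results}\label{sec:num}

For $p\ge3$, the number $\xi(b^*+)$ is the positive root of $t\tanh^{-1}t=pI(t)$. For $p=2$ it is zero. This gives the following rounded values for the bounds in Corollary \ref{cor}.
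\begin{center}
\begin{tabular}{l|cccc}
$p$&2&3&4&5\\\hline
lower bound $\kappa(p)$&0.3546&0.1176&0.0370&0.0112\\
upper bound $\bar\kappa_p$&1&0.1738&0.0431&0.0118
\end{tabular}
\end{center}
For example, fix any $r>1$ and take $p=4$. There is a dense model on which the ML slope is more than $23$ times the MPL slope at almost every null above the threshold. In the Curie--Weiss model of the same order, the slopes agree whenever $\beta_0\ge\log2$.

\section{Proofs of the Main Results}\label{sec:proofs}

Derivatives of convex functions are right derivatives. For a kernel $W$, define
\begin{align*}
R_\beta(f)&=\Phi(\beta)-\beta\cH(f)+\int I(f),\\
\cS_b(f)&=\int m_f\,\big(f-\tanh(b\,m_f)\big),\\
K(\beta_0,\beta)&=\Phi(\beta_0)-\Phi(\beta)+(\beta-\beta_0)\Phi'(\beta),\\
C(\beta_0,\beta)&=\min\{R_{\beta_0}(f):\cS_\beta(f)\ge0\}.
\end{align*}
The subscript $\CW$ refers to $W\equiv1$. The next lemma follows from standard large deviation arguments, given in Appendix \ref{app:tech}.

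\begin{lemma}\label{lem:slopes}
In a dense model, let $\beta>\beta_0>\beta^*(W)$ with $\beta$ smooth. Then $c_\ML=2K(\beta_0,\beta)>0$ and $\underline c_\MPL\ge2C(\beta_0,\beta)$. Also, $\overline c_\MPL\le2R_{\beta_0}(f)$ for every $f\in\cF$ with $\cS_\beta(f)>0$.
\end{lemma}

Both examples start from a \emph{diagonal kernel}. Partition $[0,1]$ into intervals $B_a$ of lengths $w_a$. Set $W=\pi_a\in(0,1]$ on $B_a^p$ and $W=0$ elsewhere. Jensen's inequality on each block gives
\begin{equation}\label{diag}
\Phi(\beta)=\sum_aw_a\,\Phi_\CW(\beta\pi_aw_a^{p-1}).
\end{equation}
We write $b_a=\beta_0\pi_aw_a^{p-1}$ for the effective null parameter of block $a$.

\subsection{Proof of Theorem \ref{thm:block}}\label{pf:block}

Let $\rho=(1+\varepsilon)^{1/3}$, and choose $k$ with $\rho^k\ge1/\varepsilon$. For $M>1$ to be chosen, take the diagonal kernel with
$$w_a\propto M^a,\qquad\pi_a=\rho^{-a}(w_0/w_a)^{p-1}\qquad(0\le a\le k).$$
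Then $b_a=\rho^{-a}b_0$ and $b_0=b^*\beta_0/\beta^*(W)$. Consider $(\beta_0,r)$ in the compact set
$$\mathcal Q=[\beta^*(W)/\rho,\ \beta^*(W)/\varepsilon]\times[1+\varepsilon,\ 1/\varepsilon].$$
Let $j$ be the least index $j\ge1$ with $b_j\le b^*$. Then $b_j\ge b^*/\rho^2$, and so $rb_j\ge\rho b^*$.

For any kernel, convexity gives
$$K(\beta_0,\beta)\ge\Gamma(\beta_0,\beta):=\Phi(\beta_0)+\Phi(\beta)-2\Phi\Big(\frac{\beta_0+\beta}2\Big)\ge0.$$
The derivative $\Phi_\CW'=\xi^p$ is strictly increasing on $(b^*,\infty)$. By compactness, $\Gamma_\CW(b_j,rb_j)\ge\gamma$ for some $\gamma=\gamma(p,\varepsilon)>0$. Hence $\Gamma(\beta_0,r\beta_0)\ge\gamma w_j$, by \eqref{diag}.

Let $f$ be the indicator of $B_0$. Then $\cS_b(f)>0$ for every $b$. Since $\Phi_\CW(b)\le b$, and the blocks $a\ge j$ do not contribute to $\Phi(\beta_0)$,
$$R_{\beta_0}(f)\le\Phi(\beta_0)+w_0\log2\le\Big(\frac{b^*}\varepsilon+\log2\Big)\sum_{a<j}w_a\le\Big(\frac{b^*}\varepsilon+\log2\Big)\frac{w_j}{M-1}.$$
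For large $M$ we therefore have, throughout $\mathcal Q$,
\begin{equation}\label{strict}
\cS_{r\beta_0}(f)>0,\qquad R_{\beta_0}(f)<\varepsilon\,\Gamma(\beta_0,r\beta_0).
\end{equation}

Now replace $W$ by the positive kernel $W_\delta=(1-\delta)W+\delta$. The quantities in \eqref{strict} are continuous on $\mathcal Q$ and change by $O(\delta)$ uniformly. Thus \eqref{strict} persists for small $\delta$. For every $g\in\cF$,
$$\cH_W(|g|)\le\cH_{W_\delta}(|g|)\le\Big(\frac1{\beta^*(W)}+2\delta\Big)\int I(g).$$
So $\beta^*(W)/\rho\le\beta^*(W_\delta)\le\beta^*(W)$ for small $\delta$. By Lemma \ref{lem:slopes}, the kernel $W_\delta$ has the required property. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

For a kernel and for a finite model, respectively, define the convex nonincreasing functions
$$A(\beta)=\Phi(\beta)-\beta\cH(1)+\log2,\qquad A_n(\beta)=\log\sum_xe^{-\beta(\max H-H(x))}.$$
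Put $\Delta_n=A_n(0)-A_n(\infty)=\log(2^n/|\arg\max H|)\le n\log2$.

\begin{lemma}\label{lem:area}
For every kernel, $A(0)=\log2$ and $A(\infty)=0$. For $r>1$,
$$\int_0^\infty[A(\beta/r)-A(\beta)]\db=\log r\,\log2,\qquad\int_0^\infty K(\beta,r\beta)\db=\psi(r)\log2.$$
For a finite model, both identities hold with $A_n,K_n,\Delta_n$ in place of $A,K,\log2$.
\end{lemma}

Next, define
\begin{align*}
k_r(z)&=z^2\int_1^r(s-1)\sech^2(sz)\,ds,\\
h(z)&=\int_z^\infty u\sech^2u\,du=\log2-I(\tanh z).
\end{align*}
Note that $h(z)=\kappa(t)\log2$ when $z\ge0$ and $2\cosh z=2^t$. The quantity $k_r(z)$ is the relative entropy of one spin in the field $rz$ with respect to one spin in the field $z$. The following lemma says that, on the event $\cS_{r\beta}\ge0$, each site pays at least this price.

\begin{lemma}\label{lem:decouple}
Let $1<r\le1+1/p$, $\beta>0$ and $f\in\cF$. With $z=\beta m_f$,
$$R_\beta(f)\ge(r-1)\int z(f-\tanh rz)+\int k_r(z).$$
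\end{lemma}

\begin{proof}
Let $t:[0,1]\to[0,1/p]$ be measurable, and put $g=(1-t)|f|$. Since $\sum_{j=1}^pt(u_j)\le1$,
$$\prod_jg(u_j)\ge\Big(1-\sum_jt(u_j)\Big)\prod_j|f(u_j)|\ge\Big(1-\sum_jt(u_j)\Big)\prod_jf(u_j).$$
Integrating against $W\ge0$ gives $\beta\cH(g)\ge\beta\cH(f)-\int tfz$. Since $R_\beta(g)\ge0$,
$$R_\beta(f)\ge\int\big[I(f)-I((1-t)f)-tfz\big].$$
As $1-1/r\le1/p$, it suffices to choose $t\in[0,1-1/r]$, measurably in the numbers $f$ and $z$, so that
$$\Psi:=I(f)-I((1-t)f)-tfz-(r-1)z(f-\tanh rz)\ge k_r(z).$$

By the symmetry $(f,z)\mapsto(-f,-z)$, assume $z\ge0$. Put $v=\tanh z$. Take $t=0$ if $f\le v$, and otherwise define $t$ by $(1-t)f=\max\{v,f/r\}$. Then $\Psi$ is continuous in $f$. Its derivative is $-(r-1)z$ for $f<v$, and $\tanh^{-1}f-rz$ for $v<f<rv$. For $f>rv$, the derivative is
$$\tanh^{-1}f-\frac1r\tanh^{-1}\frac fr-\Big(r-\frac1r\Big)z\ \ge\ \Big(r-\frac1r\Big)\Big(\tanh^{-1}\frac fr-z\Big)\ \ge\ 0,$$
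by convexity of $\tanh^{-1}$ on $[0,1)$. Since $v\le\tanh rz\le rv$, the minimum of $\Psi$ is at $f=\tanh rz$. Its value there is $\int_z^{rz}(u-z)\sech^2u\,du=k_r(z)$.
\end{proof}

\begin{lemma}\label{lem:bathtub}
Let either $1<r\le3/2$ and $k=k_r$, or $r=1$ and $k(z)=z^2\sech^2z$. Then $k(z)/(z\tanh rz)$ is decreasing on $(0,\infty)$. Let $\mu$ be its value at a point $z_0>0$. There is a continuous function $\omega\ge0$ such that
$$k(z)+\mu(L-z\tanh rz)\ge\omega(L)\qquad\text{whenever }|z|\le L,$$
and
$$\int_0^\infty\omega(L)\frac{dL}L=\frac\mu r\log(2\cosh rz_0)+\int_{z_0}^\infty k(z)\frac{dz}z.$$
\end{lemma}

Lemmas \ref{lem:area} and \ref{lem:bathtub} are proved in Appendix \ref{app:tech}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose first that $r\le1+1/p$. Apply Lemma \ref{lem:bathtub} with $z_0$ defined by $2\cosh rz_0=2^{pr^2}$. The decreasing ratio in that lemma tends to $(r-1)^2/(2r)$ at zero. So, with $\theta=1-1/r$,
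$$\mu\le r-1,\qquad\mu p/\theta\le p(r-1)/2.$$

Fix $\beta>0$ and $f$ with $\cS_{r\beta}(f)\ge0$. Put $z=\beta m_f$, $L=\beta d$ and $U=\beta(\cH(1)-\cH(f))$. Then $|z|\le L$, and
$$0\le\int z(f-\tanh rz)=\int(L-z\tanh rz)-pU.$$
We may thus replace $r-1$ by $\mu$ in Lemma \ref{lem:decouple}. By Lemma \ref{lem:bathtub},
$$R_\beta(f)\ge\int\omega(L)-\mu pU.$$
To bound $U$, use
$$0\le R_{\beta/r}(f)=R_\beta(f)+A(\beta/r)-A(\beta)-\theta U.$$
Eliminating $U$ and minimizing over $f$, we obtain
$$\Big(1+\frac{\mu p}\theta\Big)C(\beta,r\beta)\ge\int_0^1\omega(\beta d(u))\,du-\frac{\mu p}\theta\big[A(\beta/r)-A(\beta)\big].$$

Integrate against $d\beta/\beta$. Since $d>0$ almost everywhere, the degree function disappears. By Lemmas \ref{lem:area} and \ref{lem:bathtub}, the right side integrates to
$$\mu p\Big(r-\frac{\log r}\theta\Big)\log2+\int_{z_0}^\infty k_r(z)\frac{dz}z.$$
The first term is nonnegative, because $\log r\le r-1=r\theta$. The second equals
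$$\int_1^r\frac{s-1}{s^2}\,h(sz_0)\,ds\ge\psi(r)\,h(rz_0)=\psi(r)\,\kappa(pr^2)\log2.$$
Therefore
\begin{equation}\label{intC}
\int_0^\infty C(\beta,r\beta)\db\ge\frac{\kappa(pr^2)}{1+p(r-1)/2}\,\psi(r)\log2.
\end{equation}
Taking $f=0$ shows that $C(\beta,r\beta)=0$ for $\beta\le\beta^*(W)$. By Lemma \ref{lem:slopes}, the numerator of $\Eff(r)$ is thus at least twice the left side of \eqref{intC}. By Lemma \ref{lem:area}, its denominator is at most $2\psi(r)\log2$. This proves the first bound.

For $r>r_0:=1+1/p$, note that $C(\beta,r\beta)\ge C(\beta,r_0\beta)$, since $\cS_b$ is nonincreasing in $b$. Apply \eqref{intC} at $r_0$, and use $pr_0^2\le p+3$ and $\psi(r_0)\ge1/(2(p+1)^2)$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor}}\label{pf:upper}

We need the following estimates, proved in Appendix \ref{app:cw}.

\begin{lemma}\label{lem:cw}
There are absolute constants $c_1,c_3$ such that $A_\CW(b)\le c_3e^{-2pb}$ for $b\ge b^*$, and
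$$\frac1{\psi(r)\log2}\int_{b^*}^\infty K_\CW(b,rb)\frac{db}b\le\min\Big\{\bar\kappa_p,\ \frac{c_14^{-p}}{p\,\psi(r)}\Big\}\qquad(r>1).$$
Moreover, $\bar\kappa_p\sim2p\,4^{-p}$ as $p\to\infty$.
\end{lemma}

For $0<\eta<1/p$, take the diagonal kernel with
$$w_a=(1-e^{-\eta^2})e^{-a\eta^2},\qquad\pi_a=e^{-a\eta}(w_0/w_a)^{p-1}\le1\qquad(a=0,1,2,\dots).$$
Then $b_a=b_0e^{-a\eta}$ and $w_a\propto b_a^\eta$. The condition $\beta_0>\beta^*(W)$ means that $b_0>b^*$.

For $r'>r$, let $f=\xi(r'b_a)$ on the finitely many blocks with $b_a>b^*$, and let $f=0$ elsewhere. Then $f=\tanh(r'\beta_0m_f)$, and $m_f>0$ on $B_0$. Hence $\cS_{r\beta_0}(f)>0$. Also,
$$R_{\beta_0}(f)=\sum_{a:\,b_a>b^*}w_aK_\CW(b_a,r'b_a).$$
Let $r'\downarrow r$. Lemma \ref{lem:slopes} and \eqref{diag} give
$$\overline\eff(\beta_0,r\beta_0)\le\frac{\Sigma_+}{\Sigma_++\Sigma_-},$$
where $\Sigma_+$ and $\Sigma_-$ are the sums of $\eta\,b_a^\eta K_\CW(b_a,rb_a)$ over $b_a>b^*$ and $b_a\le b^*$, respectively. Now let $a$ run over all integers. This increases $\Sigma_+$ and, since $b_0>b^*$, leaves $\Sigma_-$ unchanged. So the bound remains valid.

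The two sums are now Riemann sums of mesh $\eta$ for $G(t)=e^{\eta t}K_\CW(e^t,re^t)$, on the two sides of $\log b^*$. The function $G$ vanishes for $e^t<\varepsilon b^*$. Moreover,
\begin{equation}\label{KA}
K_\CW(b,rb)=A_\CW(b)-A_\CW(rb)+(r-1)b\,A_\CW'(rb).
\end{equation}
Both $A_\CW$ and $A_\CW'$ are bounded and monotone, and they decay exponentially by Lemma \ref{lem:cw} and convexity. Hence $G$ has bounded total variation and an integrable majorant, uniformly in $\eta$ and in $r\le1/\varepsilon$.

The error of a Riemann sum is at most its mesh times the total variation. So, as $\eta\downarrow0$,
$$\Sigma_+\to\int_{b^*}^\infty K_\CW(b,rb)\frac{db}b,\qquad\Sigma_++\Sigma_-\to\psi(r)\log2,$$
uniformly in $\beta_0$ and in $r\in[1+\varepsilon,1/\varepsilon]$. The second limit uses Lemma \ref{lem:area}, and it is at least $\psi(1+\varepsilon)\log2>0$. Theorem \ref{thm:upper} follows from Lemma \ref{lem:cw} on taking $\eta$ small.

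For the corollary, fix $r$ and let $\varepsilon\downarrow0$ in Theorem \ref{thm:upper}. This gives the upper bounds. Since $h(z)\sim2ze^{-2z}$ as $z\to\infty$, we have $\kappa(t)\sim2t\,4^{-t}$. The lower bounds then follow from Theorem \ref{thm:lower}, whose first bound is at least $\frac23\kappa(p+3)$. \qed

\subsection{Proof of Theorem \ref{thm:general}}\label{pf:general}

Sites with $d_i=0$ affect neither $C_n$ nor $K_n$, so we delete them. For $\beta>0$, put
$$y_i=\beta x_im_i(x),\qquad L_i=\beta d_i,\qquad U=\beta(H(\mathbf 1)-H(x)).$$
Since the couplings are nonnegative, $H(\mathbf 1)=\max H$ and
\begin{equation}\label{lag}
|y_i|\le L_i,\qquad\sum_i(L_i-y_i)\le pU.
\end{equation}
For $r\ge1$, let $g_r(y)=y(1-\tanh ry)$ and $T_r=\sum_ig_r(y_i)=\beta S_{r\beta}$. Write $x^i$ for $x$ with spin $i$ flipped. We use two facts.

First, $\p_\beta(x^i)=e^{-2y_i}\p_\beta(x)$ and $e^{-2y}g_1(-y)=-g_1(y)$. Pairing $x$ with $x^i$ gives, for every function $\varphi$,
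\begin{equation}\label{pair}
\e_\beta[g_1(y_i)\varphi(X)]=\e_\beta\big[g_1(y_i)_+\,(\varphi(X)-\varphi(X^i))\big].
\end{equation}

Second, whenever $y_i>0$,
\begin{equation}\label{flip}
T_r(x)-T_r(x^i)\le(4.4p-2.4)\,y_i+2.4(p-1)(L_i-y_i)\le5pL_i.
\end{equation}
To see this, note that $\tanh u+u\sech^2u$ is maximal at the positive root of $u\tanh u=1$, where it equals $u<1.2$. So $-0.2\le g_r'\le2.2$. The term $i$ contributes $2y_i$ to the left side of \eqref{flip}. The edges at $i$ with spin product $\pm1$ have total weight $\sum\beta J_e=(L_i\pm y_i)/2$. Each such edge changes at most $p-1$ of the other $y_j$, by $\mp2\beta J_e$. Hence the other terms contribute at most $(p-1)\{2.2(L_i+y_i)+0.2(L_i-y_i)\}$, which proves \eqref{flip}.

\medskip
\noindent\emph{Proof of (1).} Suppose first that $r\le1+1/p$. Set
$$z_1=p+5,\qquad\mu=(r-1)e^{-2rz_1},\qquad\lambda=\frac\mu{20p},\qquad\theta=\frac54p\lambda\mu\le\frac1{16}.$$
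Let $Q$ be the probability measure proportional to $e^{\lambda T_r}\p_\beta$.

For $y\ge0$ we have $g_1(y)\le2ye^{-2y}\le1/e$. Separating the cases $y\le L/2$ and $y>L/2$ gives $L\,g_1(y)_+\le L-y+2L^2e^{-L}$ for $|y|\le L$. Apply \eqref{pair} with $\varphi=e^{\lambda T_r}$, and use \eqref{flip} and $1-e^{-u}\le u$. This yields
\begin{equation}\label{noise}
\e_Qg_1(y_i)\le5p\lambda L_i\,\e_Qg_1(y_i)_+\le\frac\mu4\,\e_Q(L_i-y_i)+\frac\mu2L_i^2e^{-L_i}.
\end{equation}
Next, $g_1(y)-g_r(y)\ge(r-1)y^2\sech^2(ry)$. This is nonnegative, and it is at least $\mu y$ on $[1,z_1]$. So, for $|y|\le L$,
\begin{equation}\label{signal}
g_1(y)-g_r(y)\ge\mu(L-1)\mathbf 1\{1\le L\le z_1\}-\mu(L-y).
\end{equation}
Put $\nu(L)=(L-1)\mathbf 1\{1\le L\le z_1\}-\frac12L^2e^{-L}$. By \eqref{lag}, \eqref{noise} and \eqref{signal},
$$\lambda\,\e_QT_r\le\theta\,\e_QU-\lambda\mu\sum_i\nu(L_i).$$
We have $\log\e_\beta e^{\lambda T_r}=\lambda\e_QT_r-\mathrm{KL}(Q\|\p_\beta)$. The Gibbs variational inequality gives
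$$\theta\,\e_QU-\mathrm{KL}(Q\|\p_\beta)\le\log\e_\beta e^{\theta U}=A_n((1-\theta)\beta)-A_n(\beta).$$
Consequently,
$$C_n(\beta,r\beta)\ge\lambda\mu\sum_i\nu(\beta d_i)-\big[A_n((1-\theta)\beta)-A_n(\beta)\big].$$

Now integrate against $d\beta/\beta$. We have $\int_0^\infty\nu(L)\,dL/L=p+3.5-\log(p+5)$. By Lemma \ref{lem:area}, the bracket integrates to
$$\Delta_n\log\frac1{1-\theta}\le\frac{16}{15}\,\theta n\log2\le0.925\,pn\lambda\mu.$$
Since $\log t\le0.075t+1.6$ for $t>0$, we have $0.075p+3.5-\log(p+5)\ge1$. Using also $rz_1\le p+9$, we obtain
\begin{equation}\label{intCn}
\int_0^\infty C_n(\beta,r\beta)\db\ge n\lambda\mu\ge\frac{n(r-1)^2e^{-4p-36}}{20p}.
\end{equation}
The function $C_n(\beta,r\beta)$ is nondecreasing in $r$. So \eqref{intCn} at $r=1+1/p$ also serves for all larger $r$. Finally, the denominator of $\Eff_n(r)$ is $\psi(r)\Delta_n\le n\min\{(r-1)^2,\log r\}$. This proves (1).

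\medskip
\noindent\emph{Proof of (2).} Put $D=\sum_i\e_\beta[y_i^2\sech^2y_i]$ and $V=\e_\beta T_1^2$. Both are positive. By \eqref{pair}, $\e_\beta g_1(y_i)=0$, and so $\e_\beta T_r=-(r-1)D+O((r-1)^2)$. A Taylor expansion of $\log\e_\beta e^{\lambda T_r}$ at $\lambda=(r-1)D/V$ gives, for each fixed $\beta$,
$$C_n(\beta,r\beta)\ge\frac{(r-1)^2D^2}{2V}-O((r-1)^3).$$
Since $\psi(r)\sim(r-1)^2/2$, Fatou's lemma yields
\begin{equation}\label{fatou}
\liminf_{r\downarrow1}\Eff_n(r)\ge\frac1{\Delta_n}\int_0^\infty\frac{D^2}V\db.
\end{equation}

Apply Lemma \ref{lem:bathtub} with $r=1$ and $2\cosh z_0=4$, and let $\mu,\omega$ be as in that lemma. Since $\e_\beta[y_i\tanh y_i]=\e_\beta y_i$, \eqref{lag} gives $D\ge\sum_i\omega(L_i)-2\mu\,\e_\beta U$. Also, $\e_\beta U=-\beta A_n'(\beta)$ integrates against $d\beta/\beta$ to $\Delta_n\le n\log2$. Hence
$$\tau:=\frac1{\Delta_n}\int_0^\infty D\db\ge\frac{n\,h(z_0)}{\Delta_n}\ge\kappa(2)>0.354.$$
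The number $\tau$ is finite because the sample space is finite.

Apply \eqref{pair} with $\varphi=y_i$ to get $\sum_i\e_\beta[2y_i\,g_1(y_i)_+]=\sum_i\e_\beta[y_i^2(1-\tanh y_i)]=D$. The last step holds because the sign of $y_i$ has conditional mean $\tanh|y_i|$ given the other spins. Also $g_1(y)=2y/(e^{2y}+1)\le0.28$. So \eqref{pair} with $\varphi=T_1$, together with \eqref{flip} and \eqref{lag}, gives
$$V\le3.2\,D+1.344\,\e_\beta U.$$
By the Cauchy--Schwarz inequality, the right side of \eqref{fatou} is at least $\tau^2/(3.2\tau+1.344)$. This is increasing in $\tau$, and it exceeds $1/20$ at $\tau=0.354$. \qed

\subsection{Proof of Proposition \ref{prop:signed}}

The local fields are $m_0=n+n\sum_{i\ge1}(x_i-1)$ and $m_i=n(1+x_0)$ for $i\ge1$. Since $|m_0|\ge n$, conditioning on $x_1,\dots,x_n$ shows that $x_0m_0>0$ with $\p_\beta$-probability at least $(1+e^{-2\beta n})^{-1}$. On this event, either $x=\mathbf 1$, or $x_0=-1$ and all the other fields vanish. In both cases $S_b\ge0$ for every $b$. Hence $C_{n+1}(\beta,r\beta)\le e^{-2\beta n}$.

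We also have $\max H-\min H=4n^2$, so $C_{n+1}\le K_{n+1}\le4(r-1)\beta n^2$. Splitting the integral at $\beta=n^{-2}$ gives
$$\int_0^\infty C_{n+1}(\beta,r\beta)\db\le4(r-1)+\log n+1.$$
The maximizer of $H$ is unique, so $\Delta_{n+1}=(n+1)\log2$. Lemma \ref{lem:area} completes the proof. \qed

\section{Discussion}\label{sec:disc}

The full efficiency found in \cite{MSGM} does not extend to general dense hypergraphs. What does extend is a guarantee on average over the temperature, and Corollary \ref{cor} determines its size up to an absolute constant.

Two questions remain. The first is the exact limit of $e_2(r)$ as $r\downarrow1$, if it exists. This would be the direct counterpart of $0.864$, and we know only that it is at least $\kappa(2)$. The second is whether the rate $4^{-p}$ holds for all ferromagnets, up to polynomial factors in $p$. In the proof of Theorem \ref{thm:general}, the bound \eqref{flip} leads to an exponentially small Chernoff parameter. A version of Lemma \ref{lem:decouple} for finite models might avoid this loss.

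\appendix

\section{Proofs of Technical Lemmas}\label{app:tech}

\subsection{Random hypergraphs satisfy \eqref{conv}}
Let $W_n:[0,1]^p\to[0,1]$ be symmetric and constant on the grid cells of side $1/n$, with $W_n\to W$ in $L^1$. The cell averages of $W$ are one choice. Include each $p$-set independently, with the probability that $W_n$ assigns to its cell, and give it the weight $p!\,n^{1-p}$.

With $m_i$ replaced by $\e m_i$, the left side of \eqref{conv} is at most $p\|W_n-W\|_1+O(1/n)$. For $x,s\in\{-1,1\}^n$, the quantity $n^{-1}\sum_is_i(m_i(x)-\e m_i(x))$ is a sum of $\binom np$ independent centered terms of size $O(n^{-p})$. By Hoeffding's inequality, it exceeds a fixed $\delta>0$ with probability $e^{-\Omega(n^p)}$. A union bound over the $4^n$ pairs $(x,s)$ and the Borel--Cantelli lemma give \eqref{conv} almost surely.

\subsection{Proof of Lemma \ref{lem:slopes}}
Give $\cF$ the weak topology of $L^2$. It is compact and metrizable, and convergence in it is uniform convergence of primitives. Mogulskii's theorem for the interpolated simple random walk \cite[Section 5.1]{DZ} says that, for uniform $X$, the function $f_X$ satisfies a large deviation principle on $\cF$ with speed $n$ and good rate function $\int I(f)$.

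If $f_k\to f$ weakly, then their tensor powers converge weakly. So $m_{f_k}\to m_f$ pointwise and boundedly. Thus $\cH$ and $(b,f)\mapsto\cS_b(f)$ are continuous. We have $pH=\sum_ix_im_i$, and $m\mapsto m(\pm1-\tanh bm)$ is $3$-Lipschitz. Hence \eqref{conv} gives, uniformly in $x$,
$$H(x)/n-\cH(f_x)\to0,\qquad S_b(x)/n-\cS_b(f_x)\to0.$$
By Varadhan's lemma, $n^{-1}\log Z_n\to\Phi$, and under $\p_\beta$ the function $f_X$ satisfies a large deviation principle with rate $R_\beta$. More general principles of this type appear in \cite{BDM,MBDM}.

Every zero $f$ of $R_\beta$ solves $f=\tanh(\beta m_f)$. Indeed, put $g=\tanh(\beta m_f)$. By convexity of $I$,
$$0\le R_\beta(f+t(g-f))\le-t\int\big[\beta m_f(g-f)-I(g)+I(f)\big]+O(t^2)$$
as $t\downarrow0$, and the integrand is positive wherever $f\ne g$. If $\beta>\beta^*(W)$, then also $\cH(f)>0$, so $m_f$ is not almost everywhere zero.

\smallskip
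\emph{The ML estimator.} It is a strictly increasing function of $H$. Let $\ell_n=\log(\p_\beta/\p_{\beta_0})$. As $\beta$ is smooth, $H(X)/n\to\Phi'(\beta)$ and $\ell_n(X)/n\to K=K(\beta_0,\beta)$ in $\p_\beta$-probability. Since $\ell_n$ increases with $H$, we have $\Pi_n\le e^{-\ell_n(X)}$. Conversely, $\p_{\beta_0}(\Pi_n\le u)\le u$ for all $u\ge0$. So, for $\delta>0$,
$$\p_\beta\big(\Pi_n\le e^{-n(K+2\delta)},\ \ell_n\le n(K+\delta)\big)\le e^{-n\delta}.$$
Thus $c_\ML=2K$. If $f$ is a zero of $R_\beta$, then $\cH(f)=\Phi'(\beta)$, and so $K=R_{\beta_0}(f)$. This is positive, because $f$ cannot also solve $f=\tanh(\beta_0m_f)$.

\smallskip
\emph{The MPL estimator.} Every zero of $R_\beta$ satisfies $\cS_{\beta-\delta}>0>\cS_{\beta+\delta}$, and the set of zeros is compact. Hence $|\hat\beta_\MPL-\beta|<\delta$ with $\p_\beta$-probability tending to one. On that event,
$$\p_{\beta_0}(S_{\beta+\delta}>0)\le\Pi_n\le\p_{\beta_0}(S_{\beta-\delta}\ge0).$$
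The closed sets $\{\cS_{\beta-\delta}\ge-\delta\}$ decrease to $\{\cS_\beta\ge0\}$ as $\delta\downarrow0$. The large deviation upper bound and compactness give $\underline c_\MPL\ge2C(\beta_0,\beta)$. If $\cS_\beta(f)>0$, then $f$ lies in the open set $\{\cS_{\beta+\delta}>\delta\}$ for small $\delta$. The large deviation lower bound gives $\overline c_\MPL\le2R_{\beta_0}(f)$. \qed

\subsection{Proof of Lemma \ref{lem:area}}
Clearly $A(0)=\log2$, and taking $f\equiv1$ shows that $A\ge0$. Since $|m_f|\le d$, we have $\cH(1)-\cH(f)\ge\frac1p\int(1-|f(u)|)\,d(u)\,du$. Maximizing pointwise in $f$ gives
$$A(\beta)\le\int_0^1\log\big(1+e^{-2\beta d(u)/p}\big)\,du\longrightarrow0\qquad(\beta\to\infty).$$
The first identity follows from $A(\beta/r)-A(\beta)=-\int_{\beta/r}^\beta A'$ and Tonelli's theorem. For the second, write
$$K(\beta,r\beta)=A(\beta)-A(r\beta)+(r-1)\beta A'(r\beta).$$
The last term integrates against $d\beta/\beta$ to $-(1-1/r)\log2$. The same computations apply to $A_n$ and $K_n$. \qed

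\subsection{Proof of Lemma \ref{lem:bathtub}}
For $v\ge0$ we have $\sinh v\cosh v-v\le\frac23v\sinh^2v$. Indeed, both sides vanish at zero, and the inequality between their derivatives reduces to $\tanh v\le v$. So, for $s\ge1$ and $1\le r\le3/2$,
\begin{align*}
\frac d{dz}\log\frac{z\sech^2(sz)}{\tanh rz}&=\frac1z\Big(1-\frac{rz}{\sinh rz\cosh rz}\Big)-2s\tanh sz\\
&\le\frac23r\tanh rz-2\tanh z\le\Big(\frac23r^2-2\Big)\tanh z<0.
\end{align*}
This proves the monotonicity for both choices of $k$.

It follows that $\chi(z)=(\mu z\tanh rz-k(z))_+$ vanishes on $[0,z_0]$ and is nondecreasing on $[0,\infty)$. Put $\omega(L)=\mu L-\chi(L)$. For $|z|\le L$,
$$k(z)+\mu(L-z\tanh rz)\ge\mu L-\chi(|z|)\ge\omega(L).$$
Finally,
$$\frac{\omega(L)}L=\mu(1-\tanh rL)+\mu\tanh(rL)\,\mathbf 1\{L\le z_0\}+\frac{k(L)}L\,\mathbf 1\{L>z_0\}.$$
The first two terms integrate to $\frac\mu r\log2$ and $\frac\mu r\log\cosh rz_0$. \qed

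\section{Technical Results for the Tensor Curie--Weiss Model}\label{app:cw}

\begin{proof}[Proof of Lemma \ref{lem:cw}]
Let $b>b^*$ and write $\xi=\xi(b)=\tanh z$, so that $z=pb\,\xi^{p-1}$. We have $I(\xi)=z\xi-\log\cosh z$, and the arithmetic--geometric mean inequality gives $1+(p-1)\xi^p\ge p\,\xi^{p-1}$. Hence
$$A_\CW(b)=\log(2\cosh z)-b\big(1+(p-1)\xi^p\big)\le\log(2\cosh z)-z\le e^{-2z}.$$
Also $z\xi/p=b\,\xi^p\ge I(\xi)\ge\xi^2/2$, so $p\le2z\coth z\le2z+2$. Therefore
$$0\le pb-z=z(\xi^{1-p}-1)\le z\big((\coth z)^{2z+1}-1\big).$$
The right side is bounded on $(0,\infty)$, which gives $A_\CW(b)\le c_3e^{-2pb}$. It also tends to zero as $z\to\infty$, so $pb-z\to0$ as $p\to\infty$, uniformly in $b>b^*$.

Letting $b\downarrow b^*$ gives $0\le\log2-b^*=A_\CW(b^*)\le e^{2-p}$. So both $pb^*$ and $z^*=\tanh^{-1}\xi(b^*+)$ equal $p\log2+o(1)$. It follows that $\bar\kappa_p=h(z^*)/\log2\sim2p\,4^{-p}$.

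By \eqref{KA}, $K_\CW(b,rb)\le A_\CW(b)$. Thus
$$\int_{b^*}^\infty K_\CW(b,rb)\frac{db}b\le\frac{c_3e^{-2pb^*}}{2pb^*}=O\Big(\frac{4^{-p}}p\Big).$$
For the other bound, write $K_\CW(b,rb)=\int_{(b,rb]}(t-b)\,d\Phi_\CW'(t)$. We have $\int_{t/r}^t(t-b)\,db/b=t\,\psi(r)$. Also $t\,\Phi_\CW'(t)-\Phi_\CW(t)=I(\xi(t))$ for $t>b^*$. Tonelli's theorem now gives
$$\int_{b^*}^\infty K_\CW(b,rb)\frac{db}b\le\psi(r)\int_{(b^*,\infty)}t\,d\Phi_\CW'(t)=\psi(r)\big(\log2-I(\xi(b^*+))\big),$$
which equals $\psi(r)\,\bar\kappa_p\log2$.
\end{proof}

\end{document}
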